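\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Existence and Uniqueness for a Model Mean Field Game with Discrete Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graber and Zimmerman studied a mean field game on the line in which the players start from finitely many points and pay their squared displacement plus the population density at their destination. They reduced the equilibrium problem to a finite system of equations and proved that, for positive weights, this system has exactly one solution. We give a proof of their theorem that takes less than a page and works in every dimension. It uses only the continuity of the system and one comparison inequality, applied through two classical devices: Perron's method for existence and the maximum principle for uniqueness. It needs no fixed point theorem, potential function, convexity, or differentiation.
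\end{abstract}

\maketitle

\section{Introduction}

The theory of mean field games, which goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describes equilibria in a continuum of interacting players. A basic first-order example, in which crowding is penalized only at the final time, is
\begin{equation*}
\begin{cases}
-\partial_t u+\frac12|\nabla u|^2=0,\quad \partial_t\rho-\nabla\cdot(\rho\nabla u)=0 &\text{in }\R^d\times(0,T),\\
\rho(\cdot,0)=m,\quad u(\cdot,T)=\rho(\cdot,T) &\text{in }\R^d.
\end{cases}
\end{equation*}
Graber and Zimmerman \cite{GZ} considered this game, with $d=1$ and $T=1/2$, for a discrete probability measure $m=\sum_{j=1}^n a_j\delta_{x_j}$. The points $x_1,\dots,x_n$ are distinct, and after discarding atoms of weight zero we may assume that all $a_j>0$. We work with their static formulation and allow any $d\ge1$. When the final density is $f$, a player who moves from $x$ to $y$ pays
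\[
J(x,y,f)=|x-y|^2+f(y).
\]
A probability measure $\pi$ on $\R^d\times\R^d$ is a \emph{Nash equilibrium} if
\begin{enumerate}
\item its first marginal is $m$;
\item its second marginal has a continuous density $f$;
\item $y$ minimizes $J(x,\cdot,f)$ for $\pi$-almost every $(x,y)$.
\end{enumerate}

Equilibria correspond to solutions of a system $F(C)=a$ in $\R^n$, where $C_j$ is the cost paid by the players from $x_j$. The main theorem of \cite{GZ} says that this system has exactly one solution. The proof there locates the intersections of $n$ parabolas and derives formulas for $F$ and its Jacobian. Existence then follows from continuity, a coercivity estimate, and Brouwer's theorem. Uniqueness follows from the positive definiteness of the Jacobian on a domain that is shown to be convex.

The optimal transport literature offers a second route, which is variational. On bounded domains, Buttazzo and Santambrogio \cite[Theorems 3.8 and 4.2]{BS} obtained densities of the same form by minimizing a transport cost plus a congestion energy, and Blanchet and Carlier \cite{BC} connected such minimizers with Nash equilibria. For discrete $m$ the dual problem is finite-dimensional; see \cite{BSW} and \cite[Section 6]{Sar}. In the notation of Section \ref{sec:reformulation}, it consists in minimizing $\frac12\int (f^C)^2-a\cdot C$. To prove the theorem this way, one shows that this function is differentiable with gradient $F(C)-a$ and that it is coercive, as is done for a closely related problem in \cite[Proposition 7]{CL}. Uniqueness takes a further argument, since the function is not strictly convex on $\R^n$.

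The purpose of this article is to give a proof that needs less than either route. Of the steps above we keep only an application of dominated convergence, which gives the continuity of $F$; the dual route needs the same kind of argument to differentiate its potential. The remaining analysis is replaced by one inequality, Lemma \ref{lem:comparison}, which has a three-line proof. We use it three times: to find a supersolution, to show that a minimal supersolution is a solution, and to show that two solutions coincide. No result from the works cited is used in the proofs.

The way we apply this inequality is classical. Choosing an extremal supersolution is Perron's method. For problems with prescribed cell masses, adjusting one weight at a time is the idea behind the schemes of Oliker and Prussner \cite{OP} and of Caffarelli, Kochengin, and Oliker \cite{CKO}; see the survey \cite{MT}. Looking at the coordinate in which two solutions differ most is the discrete maximum principle, and related arguments appear in the theory of $M$-functions \cite{Rh} and of demand for substitutes \cite{BGH}. The continuity argument is also standard \cite{MT,CL}. Our contribution is the observation that, for this game, Lemma \ref{lem:comparison} supplies everything else these methods require.

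\section{Reformulation of the problem}\label{sec:reformulation}

Fix distinct points $x_1,\dots,x_n\in\R^d$. We write $|E|$ for the Lebesgue measure of a set $E$, and $s_+=\max\{s,0\}$. For $d=1$ the following is \cite[Definition 2.6]{GZ}.

\begin{definition}\label{def:F}
For $C\in\R^n$ and $j=1,\dots,n$, set
\begin{align*}
f_j^C(y)&=C_j-|y-x_j|^2, & f^C&=\max\{0,f_1^C,\dots,f_n^C\},\\
E_j^C&=\{y\in\R^d: f_j^C(y)=f^C(y)\}, & F_j(C)&=\int_{E_j^C}f^C(y)\,dy.
\end{align*}
We call $E_j^C$ the $j$th cell, and we write $F=(F_1,\dots,F_n)$.
\end{definition}

Each cell is compact, being a closed subset of $\{f_j^C\ge0\}$. For $i\ne j$ the function $f_j^C-f_i^C$ is affine with gradient $2(x_j-x_i)\neq0$, so
\begin{equation}\label{eq:ties}
|\{f_i^C=f_j^C\}|=0.
\end{equation}
Since $f^C\le C_j$ on $E_j^C$, we also have
\begin{equation}\label{eq:trivial}
F_j(C)\le C_j\,|E_j^C|.
\end{equation}
In particular, $F_j(C)>0$ forces both $C_j>0$ and $|E_j^C|>0$.

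The next proposition is the reduction made in \cite[Section 2]{GZ}. It serves only to translate the main theorem back to the game, and we prove it for completeness.

\begin{proposition}\label{pr:game}
Let $a_1,\dots,a_n>0$ have sum $1$. The Nash equilibria are exactly the measures
\[
\pi^C=\sum_{j=1}^n\delta_{x_j}\otimes\big(\ind_{E_j^C}f^C\,dy\big)\qquad\text{with }F(C)=a.
\]
\end{proposition}

\begin{proof}
If $F(C)=a$, the first marginal of $\pi^C$ is $m$. The second is $f^C\,dy$, because the cells cover $\{f^C>0\}$ and overlap in null sets by \eqref{eq:ties}. Moreover $J(x_j,\cdot,f^C)=C_j+f^C-f_j^C\ge C_j$, with equality on $E_j^C$. Thus $\pi^C$ is an equilibrium.

Conversely, write an equilibrium as $\pi=\sum_j\delta_{x_j}\otimes\mu_j$, where $\mu_j$ has mass $a_j$ and $\sum_j\mu_j=f\,dy$. Let $C_j=\inf_yJ(x_j,y,f)$. Then $f\ge f^C\ge f_j^C$, and $\mu_j$ is concentrated on the set where these three functions agree. Hence $f\,dy$ gives no mass to $\{f>f^C\}$. This set is open and $f$ is positive on it, so it is empty. The measures $\mu_j$ therefore add up to $f^C\,dy$, and each is concentrated on its own cell. By \eqref{eq:ties}, $\mu_j=\ind_{E_j^C}f^C\,dy$, which gives $\pi=\pi^C$ and $F(C)=a$.
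\end{proof}

The case $d=1$ of the following statement is the main theorem of Graber and Zimmerman \cite[Theorem 2.8]{GZ}.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Let $x_1,\dots,x_n\in\R^d$ be distinct and let $a\in(0,\infty)^n$. Then exactly one $C\in\R^n$ satisfies $F(C)=a$.
\end{theorem}

By Proposition \ref{pr:game}, the game therefore has exactly one Nash equilibrium for every finitely supported initial distribution. Section \ref{sec:structure} establishes the two properties of $F$ that we need. Existence is proved in Section \ref{sec:existence} and uniqueness in Section \ref{sec:uniqueness}.

\section{Structure of the map $F$}\label{sec:structure}

\subsection{Comparison}
If one paraboloid rises by $t\geq0$ and no other rises by more, then it keeps its whole cell and gains a layer of thickness $t$ above it.

\begin{lemma}\label{lem:comparison}
Let $C,D\in\R^n$ and $t\ge0$. Suppose that $D_i\le C_i+t$ for all $i$, with equality for $i=j$. Then
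\[
F_j(D)\ge F_j(C)+t\,|E_j^C|.
\]
\end{lemma}

\begin{proof}
The hypotheses give $f^D\le f^C+t$ everywhere. On $E_j^C$ we thus have
\[
f^D\le f^C+t=f_j^C+t=f_j^D\le f^D.
\]
So $E_j^C\subset E_j^D$, and $F_j(D)\ge\int_{E_j^C}f^D=\int_{E_j^C}(f^C+t)$.
\end{proof}

\subsection{Continuity}

\begin{lemma}\label{lem:continuity}
The map $F:\R^n\to\R^n$ is continuous.
\end{lemma}

\begin{proof}
By Definition \ref{def:F},
\[
F_j(D)=\int_{\R^d}(f_j^D)_+\prod_{i\ne j}\ind_{\{f_j^D\ge f_i^D\}}\,dy.
\]
As $D\to C$, the integrand converges to the one for $C$ at every point outside the null sets in \eqref{eq:ties}. For $D$ near $C$ it is bounded by the integrable function $(f_j^C+1)_+$. Dominated convergence gives $F_j(D)\to F_j(C)$.
\end{proof}

\section{Proving Existence}\label{sec:existence}

\begin{proof}[Proof of existence in Theorem \ref{thm:main}]
Consider the set of supersolutions
\[
S=\{C\in\R^n: F_j(C)\ge a_j\text{ for all }j\}.
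\]
For the vector $U=(1,\dots,1)$, the cell $E_j^U$ contains a ball around $x_j$, because the points are distinct. Lemma \ref{lem:comparison} gives $F_j(U+tU)\ge t|E_j^U|$, so $U+tU\in S$ for large $t$. Thus $S$ is nonempty. It is closed by Lemma \ref{lem:continuity}, and it lies in $(0,\infty)^n$ by \eqref{eq:trivial}. Hence $C_1+\dots+C_n$ attains its minimum over $S$ at some point $C$.

Suppose that $F_k(C)>a_k$ for some $k$. Lower $C_k$ slightly, leave the other coordinates fixed, and call the result $D$. By continuity we still have $F_k(D)>a_k$. For $j\ne k$, Lemma \ref{lem:comparison} with $t=0$ gives $F_j(D)\ge F_j(C)\ge a_j$. So $D$ belongs to $S$ and has a smaller sum than $C$, which is impossible. Therefore $F(C)=a$.
\end{proof}

\section{Proving Uniqueness}\label{sec:uniqueness}

\begin{proof}[Proof of uniqueness in Theorem \ref{thm:main}]
Let $F(C)=F(D)=a$ and $t=\max_i|D_i-C_i|$. Exchanging $C$ and $D$ if necessary, we have $D_j=C_j+t$ for some $j$. Lemma \ref{lem:comparison} gives $a_j\ge a_j+t|E_j^C|$. Since $|E_j^C|>0$ by \eqref{eq:trivial}, it follows that $t=0$.
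\end{proof}

\section{An Error Bound for Numerical Solutions}

The proof of Theorem \ref{thm:main} is complete. In \cite{GZ} the solution is computed by Newton's method, so it is worth recording that the uniqueness argument also bounds the error of an approximate solution in terms of its residual.

\begin{proposition}\label{pr:stability}
Suppose that $a=F(C)$ and $b=F(D)$ have positive entries, and let $K=\max\{\|C\|_\infty,\|D\|_\infty\}$. Then
\[
\sup_{\R^d}|f^C-f^D|\le\|C-D\|_\infty\le K\max_i\Big|\log\frac{b_i}{a_i}\Big|.
\]
If $d=1$ and both $a$ and $b$ have sum at most $1$, then $K\le(3/4)^{2/3}$.
\end{proposition}

\begin{proof}
The first inequality is immediate from Definition \ref{def:F}. For the second, we may assume by symmetry that $t=\|C-D\|_\infty=D_j-C_j$. Lemma \ref{lem:comparison} and \eqref{eq:trivial} give $C_j>0$ and
\[
b_j\ge a_j+t\,\frac{a_j}{C_j}=a_j\frac{D_j}{C_j}.
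\]
Hence $\log(b_j/a_j)\ge\log D_j-\log C_j\ge t/K$. Under the last hypothesis, every $i$ satisfies $\frac43C_i^{3/2}=\int(f_i^C)_+\le\int f^C=\sum_k a_k\le1$, and the same bound holds for $D$.
\end{proof}

\section{Conclusion}

The theorem of Graber and Zimmerman follows, in any dimension, from the continuity of $F$ and from the fact that a paraboloid which rises at least as much as all the others keeps its cell. The shapes of the cells and their relative positions never have to be determined. The same fact shows that, on the line, the equilibrium density is a Lipschitz function of the logarithms of the weights, with a constant that does not depend on the number of atoms or on how close together they are.

\end{document}
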